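# Population-Risk Curves Along Nonconvex Gradient Flows Beyond the Logarithmic Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song showed that flow approximate leave-one-out (Flow-ALO) recovers the conditional population-risk curve of a smooth nonconvex gradient flow from its $n$ training observations. Under negative curvature, the guarantee deteriorates exponentially with the horizon $T$. For analytic training losses, and more generally for losses with rapid polynomial approximation, we replace the exponential factor by $\exp\{C(1+T)^{3/4}\log^2(2+T)\}$. The bound is dimension-free, uniform over time and hyperparameters, and needs no condition on critical points. The score is Flow-ALO with a clip that is inactive on the previously covered horizons. Its error is $n^{-1/2+o(1)}$ up to time $(\log n)^{4/3}(\log\log n)^{-3}$. The exponent $4/3$ is optimal: at a time of order $(\log n)^{4/3}(\log\log n)^{2/3}$, every estimator can have constant error. With only finitely many bounded derivatives, every estimator can fail at time $O(\log n)$.

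## 1. Introduction

How long can a nonconvex gradient flow run before its training sample ceases to determine its population risk? Suppose the Hessians are bounded below by $-\kappa I$. Changing one observation then moves the path by at most a multiple of $\phi_\kappa(T)/n$, where
$$\phi_\kappa(T)=\int_0^Te^{\kappa s}\,ds .$$
Song's recovery theorem [21, Theorem 7.6], combined with the stability estimates of [21, Propositions S.C.3–S.C.4], gives a radius of order at least $\phi_\kappa(T)/\sqrt n$. For $\kappa>0$ this is uninformative after time $(2\kappa)^{-1}\log n$. A deterministic pitchfork example [21, Example 5.1] shows that the amplification can occur. A lower bound under iid sampling is left open there.

We show that the answer depends on smoothness. For analytic losses, the risk remains estimable well after worst-case stability is lost.

### 1.1 Contributions

The main result, Theorem 6.3, bounds the uniform risk-curve error of a clipped Flow-ALO score, with probability $1-\delta$, by
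$$\exp\{C(1+T)^{3/4}\log^2(2+T)\}\sqrt{\frac{\log(2/\delta)}n}.$$
The additional hypotheses are polynomial approximability and a bounded range for the training loss. No tube-closure, deletion-chord or stability condition is imposed.

Theorem 5.2 gives lower bounds that hold for all estimators under iid sampling. Together the results locate the longest dimension-free horizon.

| Training losses | Recovery is possible up to | Every estimator can fail by |
|---|---|---|
| $r\ge3$ bounded derivatives | $(1-\eta)\kappa^{-1}\log n$, any $\eta>0$ | $(r+1)\log n$ |
| Rapid polynomial approximation | $(\log n)^{4/3}(\log\log n)^{-3}$ | $C(\log n)^{4/3}(\log\log n)^{2/3}$ |

The upper-left entry is a routine consequence of known stability inequalities. To our knowledge the other three are new.

The upper bound has two ingredients. Theorem 4.2 approximates the flow by polynomials of subexponential degree in the symmetrization signs of the sample. Theorem 6.1 shows that a low-degree Hilbert-valued polynomial cannot overfit a Lipschitz loss on the set where it is bounded, however rare that set is.

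### 1.2 Problem formulation

Let $S=(Z_1,\dots,Z_n)$, $n\ge2$, be iid with law $P_0$ on $\mathsf Z$. Write $P_n$ for its empirical law and $P_{-i}$ for the empirical law without $Z_i$. The parameter space $\Theta$ is a real Hilbert space of arbitrary finite dimension, and $\Lambda\subset\mathbb R^{d_\lambda}$ is a compact set of hyperparameters. The training and evaluation losses $\ell^{\rm tr}_{\lambda,z}(\theta)$ and $\ell^{\rm ev}_{\lambda,z}(\theta)$ are jointly measurable.

Put $F_{P,\lambda}=\int\ell^{\rm tr}_{\lambda,z}\,dP(z)$. From a deterministic $\theta_0$, the fitted path and its conditional risk are given by
$$\dot\theta_t^\lambda=-\nabla F_{P_n,\lambda}(\theta_t^\lambda),\qquad \mathsf R_S(t,\lambda)=\int\ell^{\rm ev}_{\lambda,z}(\theta^\lambda_t)\,dP_0(z).$$
The goal is to estimate $\mathsf R_S$ from $S$, uniformly over $t\le T$ and $\lambda\in\Lambda$.

### 1.3 Related work

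Flow-ALO is the continuous-time form of the iterative approximate cross-validation of Luo, Ren and Barber [13]. Patil, Wu and Tibshirani [17] and Bellec and Tan [3] estimate risk along optimization paths in proportional linear models.

Uniform stability [4, 10] is the usual route to dimension-free bounds. Feldman and Vondrák [8] and Bousquet, Klochkov and Zhivotovskiy [5] reduced the loss incurred in passing from stability to generalization to logarithmic factors. Nguyen-Cung and Nguyen [15] removed the last of these. Applied to Grönwall's estimate, these theorems leave a term $\phi_\kappa(T)/n$, so they stop at time $\kappa^{-1}\log n$.

Longer horizons are known under structural conditions. These include uniform strong convexity [21, Theorem S.C.2] and eventual contraction of the population flow in finite dimension [12]. Uniform convergence also gives them, at the price of dimension dependence [14] or a special function class [9]. Theorem 6.3 uses none of these.

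Several ideas in the proofs have earlier sources.

- That smoothness limits growth in systems without entropy goes back to Yomdin [23]. We use this only as motivation.
- Lemma 4.1 combines a two-sided estimate of the kind used by Shil'nikov [18] and Agmon and Nirenberg [1], least-squares computation of unstable trajectories [22], and Landweber's iteration [11].
- Lemma S.C.1 is a dimension count in the style of Smolensky [19, 20], with the trace–rank inequality (see [2]). It was prompted by the proof of the asymptotic Gotsman–Linial conjecture [16], although we do not use that theorem.
- The dyadic telescoping in Theorem 6.1 is modeled on [5, 8].
- Elder [7] used linear codes to leave two distant hypotheses consistent with a sample. We use that device in Theorem 5.2.

## 2. Setup and assumptions

Derivatives are measured in operator norm, and $B(\theta,R)$ is a closed ball. Fix a deterministic closed convex set $\mathcal K\ni\theta_0$, and let $\mathcal K^+=\mathcal K+B(0,1)$. Fix $A\ge1$ and $0\le\kappa\le A$.

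**Assumption 2.1 (Finite smoothness).** The diameter of $\Lambda$ is at most $A$, and the following hold for all $z$ and $\lambda$.

1. The loss $\ell^{\rm tr}_{\lambda,z}$ is $C^3$ near $\mathcal K^+$. On $\mathcal K^+$, it and its first three derivatives are bounded by $A$, its Hessian is at least $-\kappa I$, and its gradient is $A$-Lipschitz in $\lambda$.
2. The loss $\ell^{\rm ev}_{\lambda,z}(\theta)$ is bounded by $A$ in absolute value and is $A$-Lipschitz in each of $\lambda\in\Lambda$ and $\theta\in\Theta$.

**Assumption 2.2 (Rapid polynomial approximation).** For all $z,\lambda$, $R\ge1$ and $0<\zeta\le1/2$, there is a polynomial on $\Theta$ of degree at most $A\{R+\log(1/\zeta)\}^A$ whose first three derivatives are within $\zeta$ of those of $\ell^{\rm tr}_{\lambda,z}$ on $\mathcal K^+\cap B(\theta_0,R)$.

**Lemma 2.3 (Analytic losses).** *Suppose $\operatorname{diam}\mathcal K\le R_0$. Suppose every training loss extends holomorphically, with modulus at most $A_0$, to the complex $2\varrho$-neighborhood of $\mathcal K^+$. Then Assumption 2.2 holds with a constant depending only on $R_0,A_0,\varrho$.*

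The proof is in Section S.A. One example is a fixed-depth tanh network with logistic loss, inputs of bounded norm, and weights in a Euclidean ball. Its constants do not depend on the widths, because $\tanh$ vanishes at zero and is Lipschitz on a complex strip.

Our bounds hold on the random compact set
$$\mathcal H_S=\{(t,\lambda)\in[0,T]\times\Lambda:\ \theta_s^\lambda\text{ exists and lies in }\mathcal K\text{ for all }s\le t\}.$$
This is all of $[0,T]\times\Lambda$ when $\mathcal K$ is invariant. Throughout, $C$ and $c$ denote positive constants that depend only on $A$ and $d_\lambda$, and $C_0$ denotes an absolute constant. Their values may change between lines.

## 3. The clipped deletion response

The Flow-ALO response and score of [21] are
$$\dot d^\lambda_{i,t}=-\nabla^2F_{P_{-i},\lambda}(\theta^\lambda_t)\,d^\lambda_{i,t}+\frac{\nabla\ell^{\rm tr}_{\lambda,Z_i}(\theta_t^\lambda)-\nabla F_{P_n,\lambda}(\theta_t^\lambda)}{n-1},\qquad d^\lambda_{i,0}=0,$$
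$$\widetilde{\mathsf C}_n(t,\lambda)=\frac1n\sum_{i=1}^n\ell^{\rm ev}_{\lambda,Z_i}(\theta_t^\lambda+d^\lambda_{i,t}).$$
The *clipped score* $\widehat{\mathsf C}_n$ is the same average with each $d_{i,t}^\lambda$ replaced by its projection onto $B(0,4A/\sqrt n)$.

On $\mathcal H_S$, Grönwall's inequality gives
$$\|d_{i,t}^\lambda\|\le \frac{2A\phi_\kappa(T)}{n-1}.\tag{3.1}$$
Hence $\widehat{\mathsf C}_n=\widetilde{\mathsf C}_n$ whenever $\phi_\kappa(T)\le\sqrt n$. This includes the whole range in which a radius of order $\phi_\kappa(T)/\sqrt n$ tends to zero.

## 4. Deterministic polynomial approximation

A map from $\{-1,1\}^n$ to a real vector space has *degree at most $D$* if it has the form $\sum_{|I|\le D}v_I\prod_{i\in I}x_i$. Under multilinear operations, degree bounds add.

While a gradient flow moves little, its Hessian is nearly a constant self-adjoint operator. Such a stretch can be computed in logarithmically many rounds, even when it is unstable.

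**Lemma 4.1 (One slow stretch).** *Let $L\ge1$, $\tau>0$ and $\varepsilon=\varepsilon(\tau):=\{100L(1+\tau)\}^{-1}$. Let $m\ge2$ and $J,D_0\ge1$ be integers. Let $F_x$ be a polynomial on $\Theta$ of degree at most $m$ that depends affinely on $x\in\{-1,1\}^n$, and let $a:\{-1,1\}^n\to\Theta$ have degree at most $D_0$. Then there is a map $x\mapsto y_x\in C([0,\tau];\Theta)$ of degree at most*
$$D_0\{mL(1+\tau)2^J\}^{C_0J}$$
*with the following property. Suppose the first three derivatives of $F_x$ are bounded by $L$ on $B(a(x),6\varepsilon)$, and the gradient flow $\vartheta$ of $F_x$ from $a(x)$ stays in $B(a(x),\varepsilon)$ on $[0,\tau]$. Then*
$$\|y_x(t)-\vartheta_t\|\le5\varepsilon\exp\{-2^J(\tau-t)/\tau\},\qquad0\le t\le\tau .$$

Energy dissipation shows that $C(1+T)^{3/4}$ such stretches cover a path. To state the consequence, fix points $z_i^{+},z_i^{-}\in\mathsf Z$, $1\le i\le n$, and put
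$$S_x=(z_1^{x_1},\dots,z_n^{x_n}),\qquad N=2+T+\log n .$$

**Theorem 4.2 (Subexponential degree).** *Under Assumptions 2.1 and 2.2, there is a family $\mathcal Q$ of at most $\exp(CN^2)$ maps $\{-1,1\}^n\to\Theta$, each of degree at most*
$$\exp\{C(1+T)^{3/4}\log^2N\},$$
*with the following property. For every $x$ and every $(t,\lambda)\in\mathcal H_{S_x}$, some $Q\in\mathcal Q$ satisfies $\|Q(x)-\theta_t^\lambda(S_x)\|\le(A+1)/n$.*

Both results are proved in Section S.A.

## 5. Long-time obstructions

The clip cannot be omitted. Adding a tilt to the pitchfork of [21] makes its instability occur for every sample.

**Example 5.1 (Failure without clipping).** Let $P_0$ be uniform on $\{-1,1\}$. Take $\Lambda=[-1,1]$, $\mathcal K=[-2,2]$, $\theta_0=0$, and
$$\ell^{\rm tr}_{\lambda,z}(\theta)=\tfrac14\theta^4-\tfrac12\theta^2-(z-\lambda)\theta,\qquad \ell^{\rm ev}_{\lambda,z}(\theta)=\min(\theta^2,4).$$
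Both assumptions hold with $\kappa=1$. When $\lambda$ equals the sample mean $\bar Z$, the path is identically zero and $d_{i,t}^\lambda=(\bar Z-Z_i)(e^t-1)/(n-1)$. Therefore
$$\widetilde{\mathsf C}_n(\log n,\bar Z)-\mathsf R_S(\log n,\bar Z)=1-\bar Z^2,$$
which tends to one in probability.

The next result applies to all estimators, including randomized ones that know the losses. Here $\Lambda$ is a singleton and is dropped from the notation. Call a problem *unrecoverable at time $T$* if, for every estimator $\widehat R(S)$, there is a law $P_0$ with
$$\mathbb P\{T\in\mathcal H_S,\ |\widehat R(S)-\mathsf R_S(T)|\ge1/4\}\ge1/4 .$$

**Theorem 5.2 (Lower bounds under iid sampling).**

1. *There is an absolute constant $A$ such that, for all large $n$, some problem satisfying Assumptions 2.1 and 2.2 is unrecoverable at a time $T\le C_0(\log n)^{4/3}(\log\log n)^{2/3}$.*
2. *For each integer $r\ge3$ there is $A=A(r)$ such that, for all large $n$, some problem satisfying Assumption 2.1 is unrecoverable at a time $T\le(r+1)\log n$. The first $r$ derivatives of both losses are bounded by $A$ on $\mathcal K^+$.*

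The proof is in Section S.B. In both constructions $\mathsf Z$ is finite, the dimension grows rapidly with $n$, and the evaluation loss is smooth but differs from the training loss.

## 6. Recovering population-risk curves on long horizons

### 6.1 Concentration for low-degree maps

**Theorem 6.1 (Low-degree maps do not overfit).** *Let $H$ be a real Hilbert space, let $D\ge1$ be an integer, and let $Q:\{-1,1\}^n\to H$ have degree at most $D$. Let $g_1,\dots,g_n:H\to[-1,1]$ be $1$-Lipschitz. Let $X$ be uniform on $\{-1,1\}^n$ and put $\mathcal L=\log(n+1)$. Then, for $u\ge\mathcal L$,*
$$\mathbb P\Big\{\|Q(X)\|\le1,\ \Big|\frac1n\sum_{i=1}^nX_ig_i(Q(X))\Big|>C_0D\mathcal L^2\sqrt{u/n}\Big\}\le e^{-u}.$$

Nothing is assumed about the size of $Q$ outside the event $\|Q(X)\|\le1$. This matters because each polynomial in Theorem 4.2 is controlled only on part of the cube.

### 6.2 Training-sample recovery

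We first record what known stability inequalities give. This bound also handles short horizons in the main theorem.

**Proposition 6.2 (Finite smoothness).** *Under Assumption 2.1, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\sup_{\mathcal H_S}|\widetilde{\mathsf C}_n-\mathsf R_S|\le C\sqrt{\frac{T+\log(2/\delta)}n}+\frac{C\phi_\kappa(T)\log n}{n}\{T+\log(n/\delta)\}.\tag{6.1}$$

**Theorem 6.3 (Subexponential risk-curve recovery).** *Let Assumptions 2.1 and 2.2 hold. Let $n\ge2$, $T\ge0$ and $\delta\in(0,1)$, with $\log(2/\delta)\le n^{1/4}$. Then, with probability at least $1-\delta$,*
$$\sup_{\mathcal H_S}|\widehat{\mathsf C}_n-\mathsf R_S|\le\mathfrak r_n:=\exp\{C(1+T)^{3/4}\log^2(2+T)\}\sqrt{\frac{\log(2/\delta)}n}.\tag{6.2}$$
*For smaller $\delta$, the same bound holds with $\log^2(2+T)$ replaced by $\log^2(2+T+\log n)$.*

These three results are proved in Section S.C.

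**Corollary 6.4 (Selection and horizon).** *On the event (6.2), every $(\hat t,\hat\lambda)\in\mathcal H_S$ that minimizes $\widehat{\mathsf C}_n$ over $\mathcal H_S$ to within $\zeta_n$ satisfies*
$$\mathsf R_S(\hat t,\hat\lambda)\le\inf_{\mathcal H_S}\mathsf R_S+2\mathfrak r_n+\zeta_n .$$
*If $A,d_\lambda,\delta$ are fixed and $T\le(\log n)^{4/3}(\log\log n)^{-3}$, then $\mathfrak r_n=n^{-1/2+o(1)}$.*

The first claim is the triangle inequality. For the second, the exponent in (6.2) is $O\{\log n\,(\log\log n)^{-1/4}\}$.

The proof establishes (6.1) and (6.2) first for the resubstitution score $n^{-1}\sum_i\ell^{\rm ev}_{\lambda,Z_i}(\theta_t^\lambda)$. We therefore claim no worst-case advantage of Flow-ALO over that score. Nor do we claim that Flow-ALO tracks exact leave-one-out at long times. The contractive and mean-field results of [21] use different structure and are not subsumed. A power of $\log\log n$ still separates Corollary 6.4 from Theorem 5.2(1).

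## S.A Proofs for deterministic approximation

### Proof of Lemma 2.3

Let $U\subset\mathbb C$ be the open neighborhood of $[0,1]$ of radius $\varrho/(R_0+1+\varrho)$. Let $\Psi$ map the unit disc conformally onto $U$ with $\Psi(0)=0$, and put $\omega=\Psi^{-1}(1)$.

For $\theta$ in the complex $\varrho$-neighborhood of $\mathcal K^+$, the function
$$w\longmapsto\ell^{\rm tr}_{\lambda,z}\big(\theta_0+\Psi(w)(\theta-\theta_0)\big)$$
is holomorphic on the disc and bounded by $A_0$. Its $k$th Taylor coefficient is a polynomial in $\theta$ of degree at most $k$. Truncating at order $m$ and setting $w=\omega$ approximates the loss within $A_0|\omega|^{m+1}/(1-|\omega|)$. Cauchy's estimates give the same rate for the first three derivatives on $\mathcal K^+$. Take real parts and $m$ of order $\log(1/\zeta)$. ∎

### Proof of Lemma 4.1

*Construction.* Put $f(v)=-\nabla F_x(a(x)+v)$ and $\mu_j=2^j/\tau$. We use two Hilbert spaces that do not depend on $x$:
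$$\mathcal W=\{w\in H^1([0,\tau];\Theta):w(0)=0\},\qquad\|w\|_{\mathcal W}^2=\tau\int_0^\tau\|\dot w\|^2,$$
$$\mathcal Y=L^2([0,\tau];\Theta)\times\Theta,\qquad\|(g,e)\|^2=\tau\int_0^\tau\|g\|^2+\|e\|^2 .$$
Note that $\|w\|_\infty\le\|w\|_{\mathcal W}$. Set
$$\Gamma=2+2(L\tau+2^J),\qquad M=\big\lceil\Gamma^4\{3\Gamma+\log(1/\varepsilon)\}\big\rceil .$$

Start from $u_0=0$. Given a continuous path $u_j$ with $j<J$, put $\mu=\mu_{j+1}$ and $H(t)=f'(u_j(t))$. Define $\mathcal T:\mathcal W\to\mathcal Y$ and $b\in\mathcal Y$ by
$$\mathcal Tw=\big(\dot w-(H-\mu I)w,\ w(\tau)\big),\qquad b=\big(e^{\mu(\tau-\cdot)}\{f(u_j)-Hu_j\},\ 0\big).$$
Then let
$$\hat w=\Gamma^{-2}\sum_{k=0}^{M-1}(I-\Gamma^{-2}\mathcal T^*\mathcal T)^k\mathcal T^*b,\qquad u_{j+1}(t)=e^{-\mu(\tau-t)}\hat w(t).$$
Finally, let $y_x=a(x)+u_J$. These formulas make sense for every $x$.

*Degree.* If $a$ and $u_j$ have degree at most $D_j\ge1$, then $\mathcal T$, $\mathcal T^*$ and $b$ have degree at most $mD_j$. So $u_{j+1}$ has degree at most $2MmD_j$. The resulting bound $D_0(2Mm)^J$ has the stated form.

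*Accuracy.* Let $x$ satisfy the hypotheses and put $u=\vartheta-a(x)$. We prove by induction that
$$\|u_j(t)-u(t)\|\le5\varepsilon e^{-\mu_j(\tau-t)}.\tag{A.1}$$
For $j=0$ this follows from $\|u\|_\infty\le\varepsilon$. Assume it for $j$. Then $\|u_j\|_\infty\le6\varepsilon$, so $\tau\|H(t)-f'(0)\|\le6L\tau\varepsilon\le0.06$.

The operator $E=f'(0)-\mu I$ is self-adjoint. Let $\Pi_+$ and $\Pi_-$ project onto its positive and nonpositive spectral subspaces. For $w\in\mathcal W$ and $g=\dot w-Ew$,
$$\Pi_-w(t)=\int_0^te^{(t-s)E}\Pi_-g(s)\,ds,$$
$$\Pi_+w(t)=e^{-(\tau-t)E}\Pi_+w(\tau)-\int_t^\tau e^{-(s-t)E}\Pi_+g(s)\,ds .$$
Each exponential is a contraction on the subspace where it acts. Hence
$$\|w\|_\infty\le\|w(\tau)\|+\int_0^\tau\|g\|\le\sqrt2\,\|\mathcal Tw\|+0.06\|w\|_\infty,$$
and therefore
$$\|w\|_\infty\le2\|\mathcal Tw\|.\tag{A.2}$$
Since $\tau\|H-\mu I\|\le L\tau+2^J$, the definition of $\mathcal T$ and (A.2) give
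$$\Gamma^{-1}\|w\|_{\mathcal W}\le\|\mathcal Tw\|\le\Gamma\|w\|_{\mathcal W}.\tag{A.3}$$

Let $w^\circ(t)=e^{\mu(\tau-t)}u(t)$. Then
$$\mathcal Tw^\circ-b=\big(e^{\mu(\tau-\cdot)}\{f(u)-f(u_j)-H(u-u_j)\},\ u(\tau)\big).$$
By (A.1) and $\mu=2\mu_j$, the first component is pointwise at most $25L\varepsilon^2/2\le\varepsilon/(8\tau)$. Thus $\|\mathcal Tw^\circ-b\|\le2\varepsilon$.

Let $w^*=(\mathcal T^*\mathcal T)^{-1}\mathcal T^*b$. The vector $\mathcal T(w^\circ-w^*)$ is the orthogonal projection of $\mathcal Tw^\circ-b$ onto the range of $\mathcal T$. By (A.2), $\|w^\circ-w^*\|_\infty\le4\varepsilon$.

Finally, $\|b\|\le2L\tau e^{\mu\tau}\le\Gamma e^\Gamma$, so $\|w^*\|_{\mathcal W}\le\Gamma^2e^\Gamma\le e^{3\Gamma}$. By (A.3),
$$\|w^*-\hat w\|_{\mathcal W}=\|(I-\Gamma^{-2}\mathcal T^*\mathcal T)^Mw^*\|_{\mathcal W}\le e^{-M/\Gamma^4+3\Gamma}\le\varepsilon .$$
Hence $\|w^\circ-\hat w\|_\infty\le5\varepsilon$, which is (A.1) for $j+1$. ∎

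### Proof of Theorem 4.2

Put $L=A+1$ and
$$h=\frac1{1000L^2(2+T)},\qquad G=\lceil T/h\rceil+1,\qquad\zeta=\frac{\min(h,1/n)\,e^{-LT}}{2T+G}.$$
Then $Lh=\varepsilon(T+1)/10$, $G\le CN^2$ and $\log(1/\zeta)\le CN$. Let $J$ be the least positive integer with $2^Jh/(T+1)\ge\log(1/\zeta)$, so that $J\le C\log N$.

For $(t,\lambda)\in\mathcal H_{S_x}$, the path $\theta=\theta^\lambda(S_x)$ has speed at most $A$ and satisfies
$$\int_0^t\|\dot\theta_s\|^2\,ds\le2A,\qquad\sup_{s\le t}\|\theta_s-\theta_0\|\le\sqrt{2AT}.\tag{A.4}$$
The unit ball about each of its points therefore lies in the convex set $\mathcal D=\mathcal K^+\cap B(\theta_0,\sqrt{2AT}+1)$. Rounding $t$ down to a multiple of $1/n$ costs at most $A/n$, and the constant map handles $t=0$. It remains to achieve accuracy $1/n$ for positive $t\in n^{-1}\mathbb Z$.

*Few blocks suffice.* Divide $[0,t]$ into $G$ equal steps, each of length at most $h$. Call a grid interval $[s,s+\tau]$ *slow* if the path stays within $\varepsilon(\tau+h)/2$ of $\theta_s$ on it. Single steps are slow. Partition $[0,t]$ into blocks by repeatedly taking the longest slow interval from the current point.

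A nonfinal block of duration $\tau$ is no longer slow after one more step, and that step moves the path by at most $\varepsilon(\tau+1)/10$. The path therefore has length at least $\varepsilon(\tau+1)/3$ on the block. By Cauchy–Schwarz, the block contributes at least $c(1+\tau)^{-3}$ to the integral in (A.4). If there are $k$ nonfinal blocks, Hölder's inequality gives
$$k\le\Big\{\sum_j(1+\tau_j)\Big\}^{3/4}\Big\{\sum_j(1+\tau_j)^{-3}\Big\}^{1/4}\le C(T+k)^{3/4}.$$
So there are at most $K=C(1+T)^{3/4}$ blocks.

*The family.* Choose a $(\zeta/A)$-net of $\Lambda$ with at most $(C/\zeta)^{d_\lambda}$ points. For each net point $\lambda'$, fix $\zeta$-approximants $p_i^\pm$ of $\ell^{\rm tr}_{\lambda',z_i^\pm}$ on $\mathcal D$, of degree at most $m\le N^C$. Set
$$F_x=\frac1{2n}\sum_{i=1}^n\{(1+x_i)p_i^++(1-x_i)p_i^-\}.$$
Its first three derivatives are bounded by $L$ on $\mathcal D$.

For each $\lambda'$, each $t$, and each grid partition $0=s_0<\dots<s_k=t$ with $k\le K$, define a map $Q$ as follows. Put $a_0=\theta_0$ and $\tau_j=s_{j+1}-s_j$. Apply Lemma 4.1 to $a_j$ with duration $\tau_j+h$, and let $a_{j+1}(x)=y_x(\tau_j)$. Set $Q=a_k$.

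There are at most $(C/\zeta)^{d_\lambda}(nT+1)2^G\le\exp(CN^2)$ such maps. Each block multiplies the degree bound by at most $\exp(C\log^2N)$, which gives the stated degree.

*Accuracy.* Given $x$ and $(t,\lambda)$, take the nearest $\lambda'$ and the partition into slow blocks. On $\mathcal D$, the gradient $\nabla F_x$ is within $2\zeta$ of the true training gradient. We claim that
$$e_j:=\|a_j(x)-\theta_{s_j}\|\le\zeta e^{Ls_j}(2s_j+j)\le\min(h,1/n).$$
Assume this for $j$, and let $\vartheta$ be the flow of $F_x$ from $a_j(x)$. As long as $\vartheta$ remains in $\mathcal D$, Grönwall's inequality keeps it within $e^{L\tau_j}(e_j+2\zeta\tau_j)\le h$ of the true path on the block. It therefore does remain in $\mathcal D$.

During a further time $h$, the flow $\vartheta$ moves by at most $Lh$. Its distance from $a_j(x)$ on $[0,\tau_j+h]$ is thus at most
$$\tfrac12\varepsilon(\tau_j+h)+3Lh\le\varepsilon(\tau_j+h).$$
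Also $B(a_j(x),6\varepsilon(\tau_j+h))\subset\mathcal D$. So Lemma 4.1 applies, and by the choice of $J$ its error at time $\tau_j$ is at most $\zeta$. Hence
$$e_{j+1}\le e^{L\tau_j}(e_j+2\zeta\tau_j)+\zeta,$$
which proves the claim and the theorem. ∎

## S.B Proofs for the long-time obstructions

Let $\mathsf Z=\mathbb F_2^{n+1}$, and identify samples without ties with $n$-element subsets of $\mathsf Z$. Write $e_z$ for the standard basis vectors of $\mathbb R^{\mathsf Z}$. Fix a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,1/64]$ and $0$ on $[1/16,\infty)$.

**Lemma S.B.1 (Separation prevents recovery).** *Suppose the paths of all samples without ties stay in $\mathcal K$ on $[0,T]$, and distinct subsets have endpoints at distance at least $1$. Then some $[0,1]$-valued evaluation loss makes the problem unrecoverable at time $T$. Each derivative of this loss is bounded by a constant depending only on its order.*

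*Proof.* For a linearly independent $n$-set $S$, the equations $h\cdot z=1$, $z\in S$, have exactly two solutions $h_1(S),h_2(S)\in\mathbb F_2^{n+1}$. Define
$$\ell_z^{\rm ev}(\theta)=\sum_{S\text{ independent}}\mathbf 1\{h_1(S)\cdot z=1\}\,\chi(\|\theta-\theta_T(S)\|^2).$$
The summands have disjoint supports, which gives the bounds on the loss and its derivatives.

Draw $h\ne0$ uniformly and let $P_0$ be uniform on $\{z:h\cdot z=1\}$. This set has $2^n$ points, and the span of $j$ independent ones meets it in $2^{j-1}$ points. So the sample is linearly independent with probability at least $1-\sum_{j=1}^{n-1}2^{j-1-n}\ge1/2$.

Given such a sample, $h$ is uniform on $\{h_1(S),h_2(S)\}$. The risk $\mathsf R_S(T)$ equals $1$ in the first case and $1/2$ in the second. Every estimator thus errs by at least $1/4$ with conditional probability at least $1/2$. Averaging over $h$ yields the required $P_0$. ∎

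### Proof of Theorem 5.2(1)

The flow will repeatedly form the tensor square of a vector that encodes the sample. A slow clock $s$ stabilizes each stage after it has been used.

*The losses.* Put
$$K=1+\lceil\log_2\{n(n+1)\}\rceil,\qquad T=(208K^2\log K)^{2/3},$$
$$v=T^{-1/2},\qquad\alpha=T^{-2},\qquad\Delta=T/K,\qquad t_k=k\Delta .$$
For large $n$ we have $2K\le T\le K^2$. Hence $\Delta\ge2$, $v\Delta\le1$ and $v\Delta^2=208\log K$.

Let $E=\mathbb R\oplus\mathbb R^{\mathsf Z}$ and $\xi_z=(1,e_z)/\sqrt{1+1/n}$. The parameter is $\theta=(s,w_1,\dots,w_K)$, with $s\in\mathbb R$ and $w_k\in E^{\otimes2^{k-1}}$. Take $\theta_0=0$ and $\mathcal K=[0,\sqrt T]\times\{\|w\|\le2\}$.

Set $\psi_k(s)=\tanh(vt_k-s)$ for $k<K$, and $\psi_K\equiv1$. For $\gamma\in[0,\alpha]^K$, to be chosen, define
$$\ell^{\rm tr}_z(\theta)=-vs-\frac12\sum_{k=1}^K\psi_k(s)\|w_k\|^2-\gamma_1\alpha^2\langle w_1,\xi_z\rangle-\sum_{k=2}^K\gamma_k\langle w_k,w_{k-1}\otimes w_{k-1}\rangle .$$
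The last sum comes from a trilinear form of norm at most one. The derivatives of $\psi_k$ are bounded uniformly in $k$, and $|vs|\le2$ on $\mathcal K^+$. So Assumption 2.1(1) holds with an absolute constant.

Each $\psi_k$ is holomorphic and uniformly bounded on $|\operatorname{Im}s|\le1$. Truncated Chebyshev expansions of degree $O(R\log(R/\zeta))$ therefore approximate it within $\zeta$ in $C^3[-R,R]$. Substituting these for the $\psi_k$ verifies Assumption 2.2 with an absolute constant.

*Reduction to scalars.* For a sample without ties, $\bar\xi=n^{-1}\sum_i\xi_{Z_i}$ is a unit vector. The flow has the form $w_k=a_k\bar\xi^{\otimes2^{k-1}}$, where
$$\dot s=v+\frac12\sum_{k<K}\psi_k'(s)\bar a_k^2,\qquad\dot a_k=\{\psi_k(s)+2\gamma_{k+1}\bar a_{k+1}\}a_k+\gamma_k\bar a_{k-1}^2.\tag{B.1}$$
Here $\bar a_0=\alpha$, $\bar a_k=a_k$ for $1\le k\le K$, and the term with $\gamma_{K+1}$ is absent. This system does not depend on the sample.

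We first study the truncated system in which $\bar a_k$ is the projection of $a_k$ onto $[0,2\alpha]$ for $1\le k<K$, and onto $[0,1]$ for $k=K$. Its solution is global and continuous in $\gamma$, and $a_k\ge0$. Moreover $0<v-2K\alpha^2\le\dot s\le v$, so
$$\max(0,vt-\alpha)\le s(t)\le vt,\qquad0\le t\le T.\tag{B.2}$$
In particular $\psi_k(s(t))\ge0$ on $[0,t_k]$, and $a_k$ is nondecreasing there.

*Choice of $\gamma$.* Let $c_k=\alpha$ for $k<K$, and $c_K=1$. By Brouwer's theorem, some $\gamma$ equals the projection of $(\gamma_k+c_k-a_k(t_k))_{k\le K}$ onto $[0,\alpha]^K$. We show by induction on $k$ that $a_k(t_k)=c_k$ for this $\gamma$.

If $a_k(t_k)>c_k$, then $\gamma_k=0$. This forces $a_k\equiv0$, a contradiction.

If $a_k(t_k)<c_k$, then $\gamma_k=\alpha$. The induction hypothesis and $\dot a_{k-1}\ge-a_{k-1}$ give $\bar a_{k-1}\ge\alpha/e$ on $[t_{k-1},t_{k-1}+1]$. For $k=1$ this bound is immediate. Thus $a_k(t_{k-1}+1)\ge\alpha^3e^{-2}$. On $[t_{k-1}+1,t_k]$, (B.2) gives $\psi_k(s(t))\ge v(t_k-t)/2$. Therefore
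$$a_k(t_k)\ge\alpha^3e^{-2}\exp\{v(\Delta-1)^2/4\}\ge K^{-12}e^{-2}K^{13}>1,$$
which is again a contradiction.

*The truncation is inactive.* Up to time $t_k$ we have $a_k\le c_k$. For $k<K$ and $t\ge t_k$, (B.2) gives $\psi_k(s(t))\le\alpha$, so $\dot a_k\le3\alpha a_k+4\alpha^3$. Hence
$$a_k\le e^{3\alpha T}(\alpha+4\alpha^3T)\le2\alpha$$
for large $n$. The solution thus describes the true flow. It stays in $\mathcal K$ and ends with $w_K(T)=\bar\xi^{\otimes2^{K-1}}$.

*Separation.* For distinct $n$-sets $S,S'$,
$$0\le\langle\bar\xi,\bar\xi'\rangle=\frac{1+|S\cap S'|/n^2}{1+1/n}\le1-\frac1{n(n+1)} .$$
The two final unit vectors have inner product at most $e^{-1}$, so their distance exceeds $1$. Lemma S.B.1 completes the proof. ∎

### Proof of Theorem 5.2(2)

For each $n$-set $S$, put $m_S=n^{-1}\sum_{z\in S}e_z$. Let $\theta=(w,y)$, where $w\in\mathbb R^{\mathsf Z}$ and $y$ has one coordinate $y_S$ for each $n$-set. Take $\theta_0=0$, $\mathcal K=B(0,2)$, and
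$$\ell_z^{\rm tr}(w,y)=\tfrac12\|w-e_z\|^2-\tfrac12\|y\|^2-n^{-r}\sum_Sy_S\,\chi(n^2\|w-m_S\|^2).$$
The bumps have radius at most $1/(4n)$, and their centers are at least $\sqrt2/n$ apart. So the loss and its first $r$ derivatives are bounded on $\mathcal K^+$ by a constant depending only on $r$.

The segment $[0,m_S]$ is at distance at least $1/n$ from every other center. The flow trained on $S$ therefore has $w=am_S$, $y_S=b$, and all other coordinates of $y$ equal to zero, where
$$\dot a=(1-a)\{1-2n^{2-r}b\,\chi'(n(1-a)^2)\},\qquad\dot b=b+n^{-r}\chi(n(1-a)^2).$$
Since $b\ge0$ and $\chi'\le0$, we have $0\le1-a\le e^{-t}$. After time $\log(8\sqrt n)$ it follows that $\dot b=b+n^{-r}$.

Thus $b$ first reaches $1$ at a time $T\le\log(8\sqrt n)+\log(1+n^r)$ that does not depend on $S$. This is at most $(r+1)\log n$ for large $n$. The paths stay in $\mathcal K$ until then, and distinct endpoints are at least $\sqrt2$ apart. Apply Lemma S.B.1. ∎

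## S.C Proofs for concentration and risk-curve recovery

### Nearby values under noise

Use the notation of Theorem 6.1. For $0<r\le1$, put
$$\sigma=\frac r{56D},\qquad p(r)=\frac{\sigma^2}{4\mathcal L}.$$
An *$r$-perturbation* $Y$ of $x$ is drawn in two steps. First choose $p$ uniformly among the multiples of $1/n$ in $[p(r),1-p(r)]$. Then flip each coordinate of $x$ independently with probability $p$.

**Lemma S.C.1.** *Suppose $u\ge\mathcal L$ and $n\sigma^2\ge24u$. Let $E$ be the set of $x$ with $\|Q(x)\|\le1$ whose $r$-perturbation satisfies $\mathbb P\{\|Q(Y)-Q(x)\|\le r\}\le e^{-8u}$. Then $|E|\le e^{-u}2^n$.*

*Proof.* Assume $E\ne\varnothing$. Let $k=\lfloor n(1-\sigma)/2\rfloor$ and $\rho=2^{-n}\binom nk$. Hoeffding's inequality gives $\rho\le e^{-n\sigma^2/2}$. The orthogonal projection onto homogeneous polynomials of degree $k$ has matrix
$$\Pi(x,y)=2^{-n}\sum_{|I|=k}\prod_{i\in I}x_iy_i .$$
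It satisfies $|\Pi(x,y)|\le\Pi(x,x)=\rho$ and $\sum_y\Pi(x,y)^2=\rho$. So $\nu_x(y)=\Pi(x,y)^2/\rho$ is a probability measure. It is bounded by $\rho$ and depends only on the Hamming distance $j$ from $x$ to $y$.

At most $2(n+1)^{np(r)}=2e^{n\sigma^2/4}$ points $y$ have $j/n\notin[p(r),1-p(r)]$. Their $\nu_x$-mass is at most $2e^{-6u}$. For every other $y$,
$$\nu_x(y)\le\binom nj^{-1}\le(n+1)^2\,\mathbb P\{Y=y\},$$
because $j$ is a mode of $\operatorname{Bin}(n,j/n)$. Hence
$$\nu_x\{y:\|Q(y)-Q(x)\|\le r\}\le3e^{-6u},\qquad x\in E.\tag{C.1}$$

Let $m=\lceil6u/r\rceil\le7u/r$. With $T_m$ the Chebyshev polynomial, put
$$q(w)=\frac{T_m(1+(r^2-w)/2)}{T_m(1+r^2/2)} .$$
Then $q(0)=1$ and $|q|\le1$ on $[0,4]$. Since $\operatorname{arccosh}(1+r^2/2)\ge r/2$, we also have $q^2\le4e^{-mr}\le4e^{-6u}$ on $[r^2,4]$.

Consider the symmetric matrix
$$M(x,y)=\Pi(x,y)\,q(\|Q(x)-Q(y)\|^2),\qquad x,y\in E .$$
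Its trace is $\rho|E|$. By (C.1), its squared Frobenius norm is at most $7e^{-6u}\rho|E|$. Cauchy–Schwarz on the eigenvalues gives
$$\operatorname{rank}M\ge\rho|E|e^{6u}/7.\tag{C.2}$$

On the other hand, each row of $M$ is the restriction to $E$ of a polynomial in $y$ of degree at most $k+2Dm$. The binomial coefficients increase up to index $k$. For $k\le l<n$,
$$\binom n{l+1}\Big/\binom nl\le\frac{n-k}{k+1}\le\frac{1+2\sigma}{1-\sigma}\le e^{4\sigma},$$
where we used $n\sigma\ge2$. Since $8\sigma Dm\le u$,
$$\operatorname{rank}M\le\sum_{l\le k+2Dm}\binom nl\le(n+1)\binom nke^{8\sigma Dm}\le\rho2^ne^{2u}.$$
With (C.2), this gives $|E|2^{-n}\le7e^{-4u}\le e^{-u}$. ∎

### Proof of Theorem 6.1

Write $f_i=g_i\circ Q$, $v=20u\mathcal L$ and $r_l=2^{1-l}$. Let $k$ be the largest $l\ge1$ with $np(r_l)\ge v$. If there is no such $l$, the threshold in the theorem exceeds one for large $C_0$, and there is nothing to prove. Otherwise
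$$k\le\mathcal L,\qquad r_k\le C_0D\sqrt{\mathcal Lv/n},$$
and Lemma S.C.1 applies at $r_1,\dots,r_k$.

Given $X$, draw independent $r_l$-perturbations $Y^l$, $1\le l\le k$. Draw $Y^0$ independently with flip probability $1/2$. Let
$$\mathcal G=\{\|Q(Y^l)-Q(X)\|\le r_l\text{ for }1\le l\le k\}.$$
On $\mathcal G$ we have $|f_i(X)-f_i(Y^l)|\le r_l$ for all $i$ and $0\le l\le k$. We first show that
$$\mathbb P\Big(\mathcal G\cap\Big\{\Big|\frac1n\sum_iX_if_i(X)\Big|>C_0D\mathcal L^2\sqrt{u/n}\Big\}\Big)\le12\mathcal Le^{-v}.\tag{C.3}$$

Condition on the flip probabilities. Let $s_i^l$ indicate the less likely of the events $Y_i^l\ne X_i$ and $Y_i^l=X_i$, choosing the first in case of a tie. Let $\pi_l$ be its law. Then $\pi_l(0)\ge1/2$, and $\pi_l(1)\ge p(r_l)$ for $l\ge1$. Define
$$\eta_i^l=\frac{X_i}{2\pi_l(s_i^l)},\qquad W_l=\frac1n\sum_i\eta_i^l\{f_i(X)-f_i(Y^l)\}.$$
We use the following Chernoff bound: if $np\ge v$, a sum of $n$ independent variables in $[0,1/p]$, each of mean one, exceeds $3n$ with probability at most $e^{-v}$.

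*The two ends.* We have $\eta_i^0=X_i$, and $Y^0$ is independent of $X$. By Hoeffding's inequality, $W_0$ is within $\sqrt{2v/n}$ of $n^{-1}\sum_iX_if_i(X)$, except with probability $2e^{-v}$. By the Chernoff bound, $\sum_i|\eta_i^k|\le3n$ except with probability $e^{-v}$. In that case $|W_k|\le3r_k$ on $\mathcal G$.

*One increment.* Fix $0\le l<k$. Write $Y=Y^l$, $Y'=Y^{l+1}$ and $p=p(r_{l+1})$, and set
$$h_i=\frac{X_i\,\mathbf 1\{s_i^l\ne s_i^{l+1}\}}{2\pi_l(s_i^l)\,\pi_{l+1}(s_i^{l+1})}.$$
Then $|h_i|\le1/p$ and $\mathbb E|h_i|=1$. Moreover,
$$\mathbb E[h_i\mid X,Y]=\eta_i^l,\qquad\mathbb E[h_i\mid X,Y']=\eta_i^{l+1},\qquad\mathbb E[h_i\mid Y,Y']=0 .$$
The first two identities are immediate. For the third, fix $(Y_i,Y_i')$. Reversing $X_i$ reverses both indicators, so the two probability-weighted values of $h_i$ cancel.

Expanding verifies the identity
$$\begin{aligned}n(W_l-W_{l+1})={}&\sum_i(\eta_i^l-h_i)\{f_i(X)-f_i(Y)\}\\&+\sum_i(h_i-\eta_i^{l+1})\{f_i(X)-f_i(Y')\}\\&+\sum_ih_i\{f_i(Y')-f_i(Y)\}.\end{aligned}$$
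Each sum has the form $\sum_ib_i(h_i-\mathbb E[h_i\mid\mathcal A])$, where $\mathcal A$ is generated by two of $X,Y,Y'$. The coefficients $b_i$ are $\mathcal A$-measurable, and $\max_i|b_i|\le2r_l$ on $\mathcal G$. Given $\mathcal A$, the $h_i$ are independent.

The variables $\mathbb E[|h_i|\mid\mathcal A]$ are themselves independent, lie in $[0,1/p]$, and have mean one. Except with probability $e^{-v}$, we therefore have $\sum_i\mathbb E[h_i^2\mid\mathcal A]\le3n/p$.

Apply Bernstein's inequality conditionally on $\mathcal A$, on the $\mathcal A$-measurable event where this variance bound and the coefficient bound hold. Since $v\le np$, the sum is at most $C_0r_l\sqrt{nv/p}$ in absolute value, except with probability $2e^{-v}$. Thus, on $\mathcal G$ and outside an event of probability $9e^{-v}$,
$$|W_l-W_{l+1}|\le C_0D\sqrt{\mathcal Lv/n}.$$
Adding the $k$ increments and the two ends proves (C.3), because $9k+3\le12\mathcal L$.

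*Removing $\mathcal G$.* By Lemma S.C.1, outside a set of measure at most $ke^{-u}$, every $x$ with $\|Q(x)\|\le1$ satisfies $\mathbb P(\mathcal G\mid X=x)\ge e^{-8uk}$. The probability in the theorem is therefore at most
$$ke^{-u}+12\mathcal Le^{8uk-v}\le(k+1)e^{-u}\le e^{\mathcal L-u}.$$
Replace $u$ by $2u$ and enlarge $C_0$. ∎

### Symmetrization

Let
$$\mathsf E(S)=\sup_{(t,\lambda)\in\mathcal H_S}\Big|\frac1n\sum_i\ell^{\rm ev}_{\lambda,Z_i}(\theta_t^\lambda)-\mathsf R_S(t,\lambda)\Big| .$$
This is measurable, being the supremum of a continuous process over a measurable random compact set. By (3.1) and the Lipschitz bound,
$$\sup_{\mathcal H_S}|\widetilde{\mathsf C}_n-\mathsf R_S|\le\mathsf E(S)+\frac{2A^2\phi_\kappa(T)}{n-1},\qquad\sup_{\mathcal H_S}|\widehat{\mathsf C}_n-\mathsf R_S|\le\mathsf E(S)+\frac{4A^2}{\sqrt n}.\tag{C.4}$$

For fixed points $z_i^\pm$, put $g_{i,\lambda}=\ell^{\rm ev}_{\lambda,z_i^+}-\ell^{\rm ev}_{\lambda,z_i^-}$ and
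$$V(x)=\sup_{(t,\lambda)\in\mathcal H_{S_x}}\Big|\frac1n\sum_ix_ig_{i,\lambda}(\theta_t^\lambda(S_x))\Big| .$$
Given $S$ and one index $(t,\lambda)$, Chebyshev's inequality shows that an independent sample of size $n$ estimates $\mathsf R_S(t,\lambda)$ within $2A/\sqrt n$ with probability at least $3/4$. Exchanging the two samples coordinatewise by uniform signs $X$ preserves their joint law. Hence, for $b>0$,
$$\mathbb P\{\mathsf E(S)>b+2A/\sqrt n\}\le\tfrac43\sup_{(z_i^\pm)}\mathbb P\{V(X)>b\}.\tag{C.5}$$

### Proof of Proposition 6.2

Fix the points $z_i^\pm$. Extend each path to $[0,T]$ as the gradient flow constrained to $\mathcal K$, that is, the solution of $\dot\theta\in-\nabla F(\theta)-N_{\mathcal K}(\theta)$. Here $F$ is the training objective and $N_{\mathcal K}$ is the normal cone.

For a semiconvex objective this solution exists, is unique, and has speed at most $\sup_{\mathcal K}\|\nabla F\|\le A$ [6]. It agrees with the original path on $\mathcal H_{S_x}$. By monotonicity of the normal cone and Grönwall's inequality, changing the gradient uniformly by at most $b$ moves it by at most $b\phi_\kappa(T)$.

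For these paths, put $f_i(x)=g_{i,\lambda}(\theta_t^\lambda(S_x))$. Changing one sign changes $f_i$ by at most $\beta=4A^2\phi_\kappa(T)/n$. Also, $f_i$ is $Ce^{CT}$-Lipschitz in $(t,\lambda)$. Let $\mathbb E_i$ average over the $i$th sign, and set $G_i=X_i(\mathbb E_if_i-\mathbb Ef_i)$. Then
$$\Big|\frac1n\sum_iX_if_i(X)\Big|\le\Big|\frac1n\sum_iX_i\,\mathbb Ef_i\Big|+\Big|\frac1n\sum_iG_i\Big|+\beta .$$

The first term is a Rademacher process with coefficients bounded by $2A$. Its metric entropy at scale $\epsilon\le4A$ is at most $C\{1+T+\log(4A/\epsilon)\}$. By Dudley's and McDiarmid's inequalities, its supremum is at most $C\sqrt{\{T+\log(2/\delta)\}/n}$ with probability at least $1-\delta/4$.

For the second term we use the following case of [5, Theorem 4]. Suppose $\mathbb E[G_i\mid X_i]=0$, $\mathbb E_iG_i=0$, and changing any $X_j$ with $j\ne i$ changes $G_i$ by at most $\beta$. Then
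$$\Big\|\sum_iG_i\Big\|_{L^p}\le12\sqrt2\,pn\beta\lceil\log_2n\rceil,\qquad p\ge2 .$$
These conditions hold here.

Choose a net of $[0,T]\times\Lambda$ that approximates every $f_i$ within $1/n$ and has log-cardinality at most $C(T+\log n)$. Take $p=C\{T+\log(n/\delta)\}$. Markov's inequality and a union bound show that the second term is at most $C\beta p\log n$ on the net, with probability at least $1-\delta/4$.

By (C.5), $\mathsf E(S)$ is bounded by the right side of (6.1) with probability at least $1-\delta$. Now apply (C.4). ∎

### Proof of Theorem 6.3

Fix the points $z_i^\pm$. Let $\mathcal Q$ be the family of Theorem 4.2, let $D$ be the integer part of its degree bound, and put $R=\sqrt{2AT}+A+1$. Take a $(1/n)$-net $\Lambda_n$ of $\Lambda$ with at most $(Cn)^{d_\lambda}$ points.

For each $Q\in\mathcal Q$ and $\lambda\in\Lambda_n$, apply Theorem 6.1 to the map $(Q-\theta_0)/R$ and the functions
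$$w\longmapsto\frac{g_{i,\lambda}(\theta_0+Rw)}{2AR},$$
with $u=CN^2+\log(2/\delta)$. By a union bound, with probability at least $1-\delta/2$, every pair $(Q,\lambda)$ with $\|Q(X)-\theta_0\|\le R$ satisfies
$$\Big|\frac1n\sum_iX_ig_{i,\lambda}(Q(X))\Big|\le CRD\mathcal L^2\sqrt{u/n}.$$
By Theorem 4.2 and (A.4), every point $\theta_t^\lambda(S_X)$ appearing in $V(X)$ is within $(A+1)/n$ of such a $Q(X)$. Hence $V(X)$ obeys the same bound up to $C/n$.

The factors $R$, $\mathcal L$ and $N$ are at most $N^C$. So (C.4) and (C.5) give, for every $\delta\in(0,1)$ and with probability at least $1-\delta$,
$$\sup_{\mathcal H_S}|\widehat{\mathsf C}_n-\mathsf R_S|\le\exp\{C(1+T)^{3/4}\log^2N\}\sqrt{\frac{\log(2/\delta)}n}.$$
This proves the last assertion of the theorem.

If $T\ge(\log n)/\{4(A+1)\}$, then $\log N\le C\log(2+T)$, and (6.2) follows. Otherwise $\phi_\kappa(T)\le e^{(A+1)T}\le n^{1/4}$. Since $\log(2/\delta)\le n^{1/4}$, the second term of (6.1) is then at most
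$$Cn^{-3/4}(\log n)^2\log(2/\delta)\le C\sqrt{\log(2/\delta)/n}.$$
The bound on $\mathsf E(S)$ from the proof of Proposition 6.2, together with (C.4), gives (6.2) in this case too. ∎
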